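# When high-order criticality is local minimality: the exact order for cubics and near-sharp bounds for polynomials over polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a polynomial of degree $d$ over a polyhedron of $\mathbb R^n$ is considered, and the smallest $q$ for which $q$-th order criticality implies local minimality is investigated. For cubics, this order is exactly six in every dimension $n\ge3$, and local minimizers, isolated or not, are characterized by five explicit sign conditions. For $d\ge4$ the order is exponential in $n$. It is at most $(d-1)^n+1$ if criticality is measured with Taylor models, and at most $d(d-1)^{n-1}$ if it is measured along arcs. Examples on the non-negative orthant show that it is at least $\frac14(d-n)^n$ when $n\ge3$ and $d\ge n+2$, which determines it within an absolute constant factor when $d\ge n^2$. Further examples show that, for fixed large $d$, it grows with $n$ at least like $(d-O(\log d))^n$, whereas the classical ones give about $(d/2)^n$. The new examples need bound constraints, and the corresponding gap for unconstrained problems remains open.

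## 1 Introduction

Cartis, Gould and Toint [4] proposed necessary optimality conditions of arbitrary order $q$ for convexly constrained problems, and showed that they can be met approximately in $O(\epsilon^{-(q+1)})$ evaluations. This theory was motivated in part by degenerate saddle points [2], and has since been extended in several directions [5, 6]. The points it delivers are substitutes for local minimizers, and one hopes that the substitution improves as $q$ grows. Flat functions show that no order is sufficient for general smooth objectives [4, Section 3.1]. This obstruction disappears for polynomials, and in particular for the Taylor models on which high-order methods are built. One may then ask how large $q$ must be for the necessary conditions to become sufficient.

Exact answers are known in two cases. Order two suffices for a quadratic over a polyhedron, by results of Majthay [16] and Contesse [7]. Ahmadi and Zhang [1] characterized the local minimizers of an unconstrained cubic by conditions which amount to order four. For other degenerate problems, tests are available [10, 11], but quantitative information comes mostly from effective Łojasiewicz inequalities. Gwoździewicz [13] proved that a polynomial of degree $d$ in $n$ variables grows at least like $\|x\|^{(d-1)^n+1}$ around an isolated zero. The gradient inequality of D'Acunto and Kurdyka [8], which also applies at saddle points, involves the larger number $d(3d-3)^{n-1}$. In the other direction, the standard examples are sums of squares, as in Kollár [15], and reach the order $d^n/2^{n-1}$ for even $d$. A constant-factor improvement is known for plane curves [12]. Upper and lower bounds are thus separated by a factor exponential in $n$.

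The present paper addresses the question for polyhedral feasible sets and makes two main contributions, both new to our knowledge.

The first is a complete answer for cubics. Local minimality is equivalent to sixth-order criticality, whatever the dimension and the number of constraints, and order five is insufficient for three variables and one bound. No constraint qualification, strict complementarity or isolation assumption is needed. Three is the last degree for which an order independent of $n$ exists.

The second is that the base $d/2$ of the standard examples is not the correct one. We adapt Gwoździewicz's bound to saddle points over polyhedra, and construct bound-constrained problems that match it within a constant factor when $n\ge3$ and $d\ge n^2$. When $d$ is fixed and $n$ grows, the correct base lies between $d-O(\log d)$ and $d-1$.

Section 2 fixes the two notions of criticality and recalls some algebraic geometry. Cubics are treated in Section 3 and the general upper bound in Section 4. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

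## 2 Preliminaries

### 2.1 Basic notations

We consider the problem
$$\min_{x\in\mathcal F}f(x),\tag{2.1}$$
where $f$ is a polynomial of degree at most $d$, with $d\ge2$, and $\mathcal F\subseteq\mathbb R^n$ is a polyhedron. The feasible point under examination is taken to be the origin, and $f(0)=0$. Near the origin, $\mathcal F$ coincides with a cone
$$\mathcal K=\{x\mid \ell(x)\ge0\ \text{ for all }\ell\in\mathcal A\},$$
where $\mathcal A$ is a finite set of linear forms. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes positive constants that may depend on the problem.

An *arc* is a real-analytic map $x(\alpha)=\sum_{i\ge1}\alpha^is_i$. It is *feasible* if $x(\alpha)\in\mathcal K$ for small $\alpha\ge0$. This means that, for each $\ell\in\mathcal A$, the first nonzero number among $\ell(s_1),\ell(s_2),\dots$ is positive if there is one. Feasibility is therefore preserved by truncating the series, and by multiplying any $s_i$ by a positive constant. As in [4], $\mathcal D^j$ is the set of $(s_1,\dots,s_j)$ for which $\sum_{i\le j}\alpha^is_i$ is feasible.

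### 2.2 Two notions of criticality

A feasible arc is a *descent arc of order $j$* if
$$f(x(\alpha))=-c\,\alpha^j+O(\alpha^{j+1})\quad\text{for some } c>0.$$
We call the origin *arc-critical of order $q$* if it has no descent arc of order at most $q$. A descent arc of order $j$ remains one after truncation at degree $j$, so this is the condition of [4, Theorem 3.1].

Let $T_{f,j}(0,\cdot)$ be the Taylor polynomial of $f$ of degree $j$, and define
$$\phi_j^\Delta=-\min_{x\in\mathcal F,\ \|x\|\le\Delta}T_{f,j}(0,x),\qquad \psi(\Delta)=-\min_{x\in\mathcal F,\ \|x\|\le\Delta}f(x).$$
We call the origin *Taylor-critical of order $q$* if $\phi_j^\Delta=o(\Delta^j)$ as $\Delta\to0$ for $j=1,\dots,q$. This is condition (3.28) of [4], and the algorithm of that paper is based on it. Since $|\phi_j^\Delta-\psi(\Delta)|=O(\Delta^{j+1})$, it is equivalent to
$$\psi(\Delta)=o(\Delta^q).\tag{2.2}$$
A local minimizer satisfies (2.2). Because $\|x(\alpha)\|=O(\alpha)$ along any arc, (2.2) in turn implies arc-criticality of order $q$.

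Let $q_T(n,d)$ be the smallest $q$ such that Taylor-criticality of order $q$ implies local minimality for all problems (2.1) in dimension $n$ and degree at most $d$. Define $q_A(n,d)$ in the same way with arc-criticality. Both are non-decreasing in $n$ and $d$, and
$$q_T(n,d)\le q_A(n,d).$$
Our lower bounds use the following consequence of (2.2).

**Lemma 2.1** *Suppose that the origin is not a local minimizer of (2.1), but that $f(x)\ge-C\|x\|^L$ for all feasible $x$ near it. Then $q_T(n,d)\ge L$.*

**Proof.** The origin is Taylor-critical of every integer order $q<L$. □

### 2.3 Arcs and algebraic curves

We use three classical facts.

**F.1** (Curve selection [3, Proposition 8.1.13].) If the origin is in the closure of a semialgebraic set, some arc lies in that set for all small $\alpha>0$.

**F.2** (Bézout's inequality [9, Section 8.4].) A curve in $\mathbb C^{k+1}$ defined by $k$ equations of degree at most $\delta$ has degree at most $\delta^k$. A polynomial of degree at most $\delta$ has at most $\delta D$ zeros on an irreducible curve of degree $D$, unless it vanishes on that curve.

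**F.3** (Conservation of degree [9, Chapters 10 and 11].) Let $S\subset\mathbb C\times\mathbb C^{k+1}$ be an algebraic set whose irreducible components have dimension two and are not contained in a fibre of the first coordinate. Each fibre is then a curve, possibly empty. If all but finitely many fibres have degree at most $D$, then all do.

F.2 has the following local consequence. Let $z(\alpha)$ be an injective holomorphic map from a disc around $0$ into a curve of degree at most $D$. Let $u$ be a polynomial of degree at most $\delta$ with $u(z(\alpha))\not\equiv0$. Then
$$\operatorname{ord}_{\alpha=0}\,u(z(\alpha))\le\delta D.\tag{2.3}$$
Indeed, if this order is $j\ge1$, then $u$ takes every small nonzero value at $j$ distinct points of an irreducible component on which it is not constant.

## 3 Cubic objective functions

### 3.1 An example

Consider
$$\min\ x_3^2+x_2^3-x_1x_2x_3\quad\text{subject to}\quad x_2\ge0.\tag{3.1}$$
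Minimizing first in $x_3$ and then in $x_2\ge0$ gives
$$f(x)\ \ge\ x_2^3-\tfrac14x_1^2x_2^2\ \ge\ -\tfrac1{432}x_1^6,$$
with equality along the arc $(\alpha,\alpha^2/6,\alpha^3/12)$. The origin is therefore a saddle point which is Taylor-critical of order five. We now show that adding variables or constraints never makes matters worse.

### 3.2 Necessary and sufficient conditions

Throughout this subsection, $f$ has degree at most three. We write
$$f(x)=g[x]+\tfrac12H[x,x]+\tfrac16T[x,x,x],$$
where $g$, $H$ and $T$ are its symmetric derivative tensors at the origin. Consider the following conditions.

**C.1** $g[a]\ge0$ for all $a\in\mathcal K$.

**C.2** $H[a,a]\ge0$ for all $a\in\mathcal K$ such that $g[a]=0$.

**C.3** $T[a,a,a]\ge0$ for all $a\in\mathcal K$ such that $g[a]=H[a,a]=0$.

**C.4** $T[a,a,b]\ge0$ for all $(a,b)\in\mathcal D^2$ such that
$$g[a]=g[b]=H[a,a]=H[a,b]=T[a,a,a]=0.$$

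**C.5** $T[a,b,c]\ge0$ for all $(a,b,c)\in\mathcal D^3$ such that
$$\begin{gathered}g[a]=g[b]=g[c]=0,\\ H[a,a]=H[a,b]=H[a,c]=H[b,b]=H[b,c]=0,\\ T[a,a,a]=T[a,a,b]=T[a,a,c]=T[a,b,b]=0.\end{gathered}$$

Each inequality involves a single derivative term, in contrast with the mixtures of terms that arise for general functions [4, Section 3.1.2]. We first verify necessity.

**Lemma 3.1** *If C.1, C.2, C.3, C.4 or C.5 fails, there is a descent arc of order 1, 2, 3, 4 or 6, respectively.*

**Proof.** In the first three cases, take the ray $\alpha a$. If C.4 fails, then
$$f(\Lambda\alpha a+\alpha^2b)=\tfrac12\big(\Lambda^2T[a,a,b]+H[b,b]\big)\alpha^4+O(\alpha^5).$$
If C.5 fails, then
$$f(\Lambda\alpha a+\alpha^2b+\alpha^3c)=\big(\Lambda T[a,b,c]+\tfrac16T[b,b,b]+\tfrac12H[c,c]\big)\alpha^6+O(\alpha^7).$$
Both arcs are feasible for $\Lambda>0$, and the displayed coefficients are negative for large $\Lambda$. □

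For sufficiency, we use coordinates adapted to a given arc.

**Lemma 3.2** *Let $x(\alpha)\not\equiv0$ be a feasible arc. There are linearly independent vectors $b_1,\dots,b_m$, integers $0<w_1<\dots<w_m$ and positive constants $c_1,\dots,c_m$ such that*
$$x(\alpha)=\sum_{l=1}^m\xi_l(\alpha)\,b_l,\qquad \xi_l(\alpha)=c_l\,\alpha^{w_l}\big(1+O(\alpha)\big),\tag{3.2}$$
*and*
$$b_1+\dots+b_l\in\mathcal K\qquad(l=1,\dots,m).\tag{3.3}$$

**Proof.** Write $x(\alpha)=\sum_i\alpha^is_i$. Let $w_1<\dots<w_m$ be the indices $i$ for which $s_i\notin\operatorname{span}\{s_1,\dots,s_{i-1}\}$, and set $b_l=s_{w_l}$. Every $s_i$ is a combination of the $b_l$ with $w_l\le i$, which gives (3.2) with $c_l=1$.

For each $\ell\in\mathcal A$, feasibility and (3.2) show that the first nonzero number among $\ell(b_1),\dots,\ell(b_m)$ is positive if there is one. Hence (3.3) holds after replacing $b_l$ by $M^{-l}b_l$, for $M$ large enough. This only changes $c_l$ into $M^l$. □

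With $\xi_0=1$ and $w_0=0$, we expand
$$f\Big(\sum_{l=1}^m\xi_lb_l\Big)=\sum_{0\le i\le j\le k\le m}p_{ijk}\,\xi_i\xi_j\xi_k,\qquad p_{000}=0,\tag{3.4}$$
and call $w_i+w_j+w_k$ the *weight* of $p_{ijk}$. The next lemma is the key step. It shows that the leading terms of (3.4) cannot cancel along the arc.

**Lemma 3.3** *Suppose that C.1–C.5 hold and that (3.4) is not identically zero. Let $W$ be the least weight of a nonzero coefficient. Then every nonzero coefficient of weight $W$ is positive, and*
$$f(x(\alpha))=c\,\alpha^W+O(\alpha^{W+1})\quad\text{with } c>0.\tag{3.5}$$

**Proof.** The first claim and (3.2) imply (3.5). To prove it, assume that $p=p_{ijk}$ has weight $W$ and is negative.

Since the $w_l$ increase strictly, any other ordered triple $(i',j',k')$ with $i'\le i$, $j'\le j$ and $k'\le k$ has smaller weight. Its coefficient therefore vanishes. Define
$$s_1=\sum_{0<l\le i}b_l,\qquad s_2=\sum_{i<l\le j}b_l,\qquad s_3=\sum_{j<l\le k}b_l,$$
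where empty sums are zero. By (3.3),
$$\sigma_1s_1+\sigma_2s_2+\sigma_3s_3\in\mathcal K\quad\text{whenever}\quad\sigma_1\ge\sigma_2\ge\sigma_3\ge0.\tag{3.6}$$

We now evaluate (3.4) at $\sigma_1s_1+\sigma_2s_2+\sigma_3s_3$. Only triples with $k'\le k$ contribute. Apart from $(i,j,k)$, those with a nonzero coefficient satisfy $j'>j$ or $i'>i$. In the first case the term is a multiple of $\sigma_3^2$. In the second it is a cubic monomial in $\sigma_2$ and $\sigma_3$. Thus
$$f(\sigma_1s_1+\sigma_2s_2+\sigma_3s_3)=p\,\mu(\sigma)+\sigma_3^2A(\sigma)+B(\sigma_2,\sigma_3),\tag{3.7}$$
where $A$ is affine, $B$ is a cubic form, and $\mu$ is the monomial coming from $\xi_i\xi_j\xi_k$. Five cases can occur.

1. If $i=j=0$, then $s_1=s_2=0$ and $\mu=\sigma_3$. Hence $s_3\in\mathcal K$ and $g[s_3]=p<0$, contradicting C.1.

2. If $i=0<j$, then $s_1=0$. Either $\mu=\sigma_2\sigma_3$, or $s_3=0$ and $\mu=\sigma_2^2$. The linear part of (3.7) vanishes, and its quadratic part is $p\mu+A(0)\sigma_3^2$. For large $\Lambda$, the vector $\Lambda s_2+s_3\in\mathcal K$ contradicts C.2.

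3. If $0<i\le j=k$, then $s_3=0$, and $\mu$ is $\sigma_1\sigma_2^2$ or $\sigma_1^3$. Now (3.7) is the cubic form $p\mu+B(\sigma_2,0)$. For large $\Lambda$, the vector $\Lambda s_1+s_2\in\mathcal K$ contradicts C.3.

4. If $0<i=j<k$, then $s_2=0$, and (3.7) equals $p\sigma_1^2\sigma_3$ plus a multiple of $\sigma_3^2$. By (3.6), $(s_1,s_3)\in\mathcal D^2$. This pair satisfies the equalities in C.4 and $T[s_1,s_1,s_3]=2p<0$, a contradiction.

5. If $0<i<j<k$, then $\mu=\sigma_1\sigma_2\sigma_3$. By (3.6), $(s_1,s_2,s_3)\in\mathcal D^3$. The twelve equalities in C.5 correspond to monomials that are absent from (3.7), while $T[s_1,s_2,s_3]=p<0$. This contradicts C.5. □

**Theorem 3.4** *Let $f$ be a polynomial of degree at most three and let $\mathcal F$ be a polyhedron containing the origin. The following are equivalent:*

*(a) the origin is a local minimizer of $f$ over $\mathcal F$;*

*(b) it is Taylor-critical of order six;*

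*(c) it is arc-critical of order six;*

*(d) conditions C.1–C.5 hold.*

*Moreover, $q_T(n,3)=q_A(n,3)=6$ for all $n\ge3$.*

**Proof.** Section 2.2 shows that (a) implies (b) and that (b) implies (c). Lemma 3.1 shows that (c) implies (d).

Suppose that (d) holds and (a) fails. By F.1, there is a feasible arc with $f(x(\alpha))<0$ for small $\alpha>0$. The associated polynomial (3.4) is not identically zero, and (3.5) gives a contradiction. The last statement follows from example (3.1) and Lemma 2.1. □

In particular, the origin is a local minimizer as soon as it is one on every section of $\mathcal F$ by a subspace of dimension at most three.

If $\mathcal F=\mathbb R^n$, conditions C.1–C.4 say that $g=0$, that $H$ is positive semidefinite, and that $T[a,a,\cdot]=0$ for $a\in\ker H$. Condition C.5 then follows by polarization, and we recover the characterization in [1].

Lemma 3.3 also describes strict minimizers.

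**Corollary 3.5** *Under the assumptions of Theorem 3.4, the origin is a strict local minimizer if and only if $f(x)\ge\kappa\|x\|^3$ for some $\kappa>0$ and all feasible $x$ near it.*

**Proof.** Only necessity needs proof. Suppose that the origin is a strict local minimizer and that the bound fails. Applying F.1 to the set
$$\{(x,\kappa)\mid x\in\mathcal K,\ x\ne0,\ f(x)\le\kappa\|x\|^3\}$$
gives a nonzero feasible arc with $f(x(\alpha))=o(\alpha^{3w_1})$, in the notation of Lemma 3.2.

Since $b_1\in\mathcal K$ and the minimizer is strict, (3.4) contains a pure power of $\xi_1$. Thus $W\le3w_1$, which contradicts (3.5). □

### 3.3 The role of the assumptions

The order ceases to be independent of $n$ as soon as the degree is raised. For $d\ge4$, let $k=\lfloor d/2\rfloor$ and consider the following variant of the standard example [15], with $\mathcal F=\mathbb R^n$:
$$f(x)=\sum_{i=1}^{n-1}(x_{i+1}-x_i^k)^2-x_n^d.$$
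Let $\sigma$ be the vector with entries $x_{i+1}-x_i^k$. Near the origin, $|x_n|\le|x_1|^{k^{n-1}}+C\|\sigma\|$, and hence $f(x)\ge-C|x_1|^{dk^{n-1}}$. Since $f<0$ when $\sigma=0$ and $x_1>0$, Lemma 2.1 gives
$$q_T(n,d)\ge d\,\lfloor d/2\rfloor^{n-1}\qquad(d\ge4).\tag{3.8}$$

Polyhedrality is equally essential. On the convex set defined by $x_{i+1}\ge x_i^2$ for $i<n$, consider the quadratic $f=\tau-x_n^2$, where $\tau=\sum_{i<n}(x_{i+1}-x_i^2)\ge0$. Near the origin, $|x_n|\le|x_1|^{2^{n-1}}+C\tau$, so that $f\ge-2x_1^{2^n}$. Yet $f<0$ when $\tau=0$ and $x_1\neq0$. This saddle point is thus invisible below order $2^n$.

## 4 An upper bound for arbitrary degree

The next result adapts the polar-curve argument of [13]. The critical points need not be isolated in our setting, so we combine that argument with a deformation of the kind used in [14].

**Theorem 4.1** *For all $n\ge1$ and $d\ge2$,*
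$$q_T(n,d)\le(d-1)^n+1\qquad\text{and}\qquad q_A(n,d)\le d(d-1)^{n-1}.$$

**Proof.** Suppose that the origin is not a local minimizer. We construct a descent arc on an algebraic curve of controlled degree.

The set $\Sigma=\{x\in\mathcal K\mid\|x\|_\infty=1\}$ is a union of faces $P$ of the polytope $\mathcal K\cap[-1,1]^n$. The affine hull of each such face misses the origin. We write it as $\{a+By\mid y\in\mathbb R^k\}$, where $B$ has full column rank and $k\le n-1$.

Choose a real form $\omega$ of degree $d$ such that, for each $P$ with $k\ge1$, the form $y\mapsto\omega(By)$ has no nonzero complex critical point. A generic $\omega$ will do. For each $P$, define
$$G_\epsilon(r,y)=(f+\epsilon\omega)(ra+By).$$
For $\epsilon$ outside a finite set $E$, which we take to contain $0$, the part of $G_\epsilon$ of degree $d$ in $y$ has no nonzero critical point either. The system $\nabla_yG_\epsilon(r,y)=0$ then has no solution at infinity for fixed $r$, and so has finitely many solutions. By F.2, it defines a curve $Z_\epsilon\subset\mathbb C^{k+1}$ of degree at most $(d-1)^k$. (If $k=0$, this curve is the $r$-axis.)

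Let $S$ be the Zariski closure of $\bigcup_{\epsilon\notin E}\{\epsilon\}\times Z_\epsilon$. Its components are components of the solution set of $k$ equations in $k+2$ unknowns, and its fibres over $\epsilon\notin E$ are curves. Hence F.3 applies. The fibre $Z_P$ of $S$ over $\epsilon=0$ is therefore a curve such that
$$\deg Z_P\le(d-1)^{n-1}\qquad\text{and}\qquad\nabla_yG_0=0\ \text{ on }Z_P.\tag{4.1}$$

Now take $r>0$ such that $f$ has a negative minimum on $r\Sigma$. By assumption, $r$ can be arbitrarily small. Along a suitable real sequence $\epsilon\to0$, minimizers of $f+\epsilon\omega$ on $r\Sigma$ lie in the relative interior of one face $rP$ and converge to a minimizer of $f$ on $r\Sigma$. They correspond to points of $Z_\epsilon$, and so their limit corresponds to a point of $Z_P$. There are finitely many faces. Thus, for one of them, the origin is in the closure of the semialgebraic set
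$$\{(r,y)\in Z_P\cap\mathbb R^{k+1}\mid r>0,\ \ ra+By\in rP,\ \ G_0(r,y)<0\}.$$

By F.1, this set contains an arc $z(\alpha)=(r(\alpha),y(\alpha))$ for small $\alpha>0$. After an analytic change of parameter, $r(\alpha)=\alpha^N$. After dividing all exponents by their greatest common divisor, $N$ and the exponents occurring in $y(\alpha)$ have no common factor. Then $y(\zeta\alpha)\not\equiv y(\alpha)$ for every $N$-th root of unity $\zeta\ne1$, so $z$ is injective on a small complex disc.

The arc $x(\alpha)=r(\alpha)a+By(\alpha)$ is a descent arc of some order $j$, and $\|x(\alpha)\|_\infty=\alpha^N$. Applying (2.3) to $G_0$ and using (4.1), we obtain
$$j\le d(d-1)^{n-1},$$
which is the bound on $q_A$.

Moreover, (4.1) gives
$$\frac{d}{d\alpha}G_0(z(\alpha))=N\alpha^{N-1}\,\partial_rG_0(z(\alpha)).$$
Thus $\partial_rG_0$, which has degree at most $d-1$, vanishes to order exactly $j-N$ along $z$. By (2.3), $j-N\le(d-1)^n$. Hence $\psi(\Delta)\ge c\,\Delta^{j/N}$ for some $c>0$ and all small $\Delta$, where $j/N\le(d-1)^n+1$. Condition (2.2) therefore fails for $q=(d-1)^n+1$. □

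For $d=2$, both bounds equal two, in agreement with [7, 16]. For $d=3$, Theorem 3.4 shows that they are far from the truth when $n$ is large. We next show that they are nearly attained for large degrees.

## 5 Sharpness

The example leading to (3.8) enforces each relation $x_{i+1}=x_i^k$ by squaring it. Half of the available degree is thus lost for each variable. On the non-negative orthant, all monomials are non-negative, and this loss can be avoided.

### 5.1 Large degree

Our first example is a sum of monomials minus a single monomial. Wherever it is negative, the subtracted monomial exceeds each of the others, and this imposes many inequalities at once. We arrange for these inequalities to amplify the ratios of successive variables.

**Theorem 5.1** *Let $n\ge3$ and $d\ge n+2$. There is a polynomial $f$ of degree at most $d$, with $n$ terms and coefficients $\pm1$, such that the origin is not a local minimizer of $f$ on $\mathbb R^n_+$, while*
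$$f(z)\ge-\|z\|^{(d-n)^n/4}\quad\text{for all }z\in\mathbb R^n_+\text{ with }\|z\|\le1.$$
*Consequently, $q_T(n,d)\ge\frac14(d-n)^n$.*

**Proof.** Set
$$m=n-2,\qquad k=\lfloor(d-n)/2\rfloor,\qquad e=d-n+1-k.$$
Write $z=(t,y,x_1,\dots,x_m)$. Let $x_{m+1}=1$ and $\Pi=x_1^2x_2\cdots x_m$, and define
$$f(z)=\Pi\left[\frac{y^{k+1}}{x_1^2}+\sum_{j=1}^m\frac{x_j^{2k+1}}{x_{j+1}}-t^ey^k\right].\tag{5.1}$$
The factor $\Pi$ clears all denominators, so $f$ is a polynomial with $n$ terms. The positive terms have degree at most $2k+n\le d$, and the negative one has degree $e+k+n-1=d$.

Suppose that $z\ge0$, $t\le1$ and $f(z)<0$. All variables are then positive, and each positive term in the bracket is smaller than $t^ey^k$. Put $R_j=x_j^{2k}/y^k$. The first term gives $y<t^ex_1^2$, so that
$$R_1>t^{-ek}\ge1.$$
The other terms give
$$x_{j+1}/x_j>R_j\qquad(j=1,\dots,m).\tag{5.2}$$
It follows that, for $j<m$,
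$$R_{j+1}=R_j\,(x_{j+1}/x_j)^{2k}>R_j^{2k+1}.$$
Hence $R_m>t^{-\gamma}$, where $\gamma=ek(2k+1)^{m-1}$. By (5.2),
$$x_1<\dots<x_m<1/R_m<t^\gamma.$$
Since $y^k=x_m^{2k}/R_m$ and $\Pi\le x_m^{m+1}$, we conclude that
$$-f(z)<y^k\,\Pi\le x_m^{2k+m+1}/R_m<t^{\gamma(2k+n)}.$$
Our choice of $k$ and $e$ gives $ek\ge\frac14(d-n)^2$ and $2k+n\ge2k+1\ge d-n$. Thus $\gamma(2k+n)\ge\frac14(d-n)^n$, which proves the lower bound on $f$.

It remains to find negative values near the origin. For $t\in(0,1)$, set $\theta=t^e/n$ and define
$$\rho_1=\theta^{-k},\qquad\rho_{j+1}=\rho_j(\rho_j/\theta)^{2k}.$$
Starting from $x_{m+1}=1$, let $x_j=\theta x_{j+1}/\rho_j$ for $j=m,\dots,1$, and let $y=\theta x_1^2$. Then $R_1=\rho_1$, and $R_j=\rho_j$ follows by induction.

Each of the $n-1$ positive terms in the bracket of (5.1) now equals $\theta y^k$, so that $f(z)=-\theta y^k\Pi<0$. Since $\rho_j\ge1$, the coordinates $y$ and $x_j$ are at most $\theta$, and $z\to0$ as $t\to0$. Lemma 2.1 completes the proof. □

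**Corollary 5.2** *If $n\ge3$ and $d\ge n^2$, then*
$$\tfrac1{14}\,d^n\le q_T(n,d)\le q_A(n,d)\le d^n.$$

**Proof.** Combine Theorems 4.1 and 5.1 with $(1-n/d)^n\ge(1-1/n)^n\ge8/27$. □

### 5.2 Large dimension

The negative term of (5.1) contains every variable, which requires $d\ge n$. When $n$ is large, we use instead a succession of blocks, each containing up to about $d/4$ variables. A block is the difference between a weighted arithmetic mean of monomials and their geometric mean, in the spirit of Reznick's agiforms [18]. The exponents are chosen so that this geometric mean is itself a monomial.

**Lemma 5.3** *Let $k\ge3$, $h=4k$, and let $m$ be even with $2\le m<k$. There are a polynomial $B(s,y,x_1,\dots,x_m)$ of degree $h+2$ and a number $\gamma>(h-1)^{m-2}$ with the following properties on the non-negative orthant:*

*(a) $B\ge0$;*

*(b) for each $s>0$, $B$ vanishes at a point where $y=s^\gamma$ and every $x_j$ is a fixed positive power of $s$;*

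*(c) at every point, either $B\ge y^h/h$ or $y\le Cs^\gamma$.*

**Proof.** Consider the monomials
$$M_*=y^h,\qquad M_0=s^2x_1^h,\qquad M_j=x_j^{h-1}x_{j+1}\ \ (1\le j<m),\qquad M_m=x_m^{2k-1}x_1.$$
Give weight $(k-m)/(2k)$ to $M_*$, weight $1/2$ to $M_0$, and weight $1/(2k)$ to each of $M_1,\dots,M_m$. These weights sum to one. The weighted geometric mean is the monomial
$$s\,y^{2k-2m}\,x_1^{2k+2}\Big(\prod_{1<j<m}x_j^2\Big)x_m,$$
which has degree $h$. Let $B$ be the weighted arithmetic mean minus this monomial. Then (a) holds.

For $s>0$, we solve the equations $M_*=M_0=\dots=M_m$ in positive variables. The equations $M_j=M_0$ for $1\le j<m$ give $x_j/x_1=s^{2g_j}$, where $g_1=0$ and $g_{j+1}=1-(h-1)g_j$. Thus
$$g_j=\frac{1-(1-h)^{j-1}}h.$$
Because $m$ is even,
$$g_m\ge1,\qquad g_m>\frac{(h-1)^{m-1}}h,\qquad g_j\ge-\frac{g_m}{h-1}\quad(1\le j\le m).$$
The equation $M_m=M_0$ then gives $x_1=s^\beta$, where
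$$\beta=\frac{(2k-1)g_m-1}k\ge\frac43\,g_m.$$
Finally, $M_*=M_0$ gives $y=s^\gamma$ with $\gamma=\beta+2/h$.

All exponents $\beta+2g_j$ are positive. Since $h\ge12$,
$$\gamma>\frac43\cdot\frac{h-1}h\,(h-1)^{m-2}>(h-1)^{m-2}.$$
The two means coincide at this point, which proves (b).

To prove (c), let $\mu$ be the largest of $M_*,M_0,\dots,M_m$. Every weight is at least $1/(2k)$, so the arithmetic mean is at least $2\mu/h$. If one of these monomials is at most $h^{-2k}\mu$, the geometric mean is at most $\mu/h$. In that case $B\ge\mu/h\ge y^h/h$.

Otherwise, all variables are positive, and the logarithms of the ratios $M_*/M_0$ and $M_j/M_0$ are bounded by a constant. For fixed $s$, these $m+1$ logarithms are affine functions of $(\log y,\log x_1,\dots,\log x_m)$. Their linear part is independent of $s$. It is invertible, since we have just found exactly one point at which they all vanish. Hence $\log y-\gamma\log s$ is bounded by a constant. □

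**Theorem 5.4** *For all $d\ge14$ and $n\ge4$,*
$$q_T(n,d)\ge(d-6)^{\,n-4-12n/(d-9)},\tag{5.3}$$
*and this bound already holds for problems with $\mathcal F=\mathbb R^n_+$. Consequently, as $d\to\infty$,*
$$d-O(\log d)\ \le\ \liminf_{n\to\infty}q_T(n,d)^{1/n}\ \le\ \limsup_{n\to\infty}q_A(n,d)^{1/n}\ \le\ d-1.\tag{5.4}$$

**Proof.** Let $k=\lfloor(d-2)/4\rfloor$ and $h=4k$, so that $d-5\le h\le d-2$. Take $\nu\ge1$ blocks $B_1,\dots,B_\nu$ from Lemma 5.3, with parameters $m_i$ and exponents $\gamma_i$. Block $i$ uses $s_{i-1}$ as its variable $s$ and $s_i$ as its variable $y$, and has its own vector $x^{(i)}$. Define
$$f=\sum_{i=1}^\nu B_i(s_{i-1},s_i,x^{(i)})-\frac{s_\nu^h}h.$$
By (b), all blocks vanish on a curve whose coordinates are positive powers of $s_0$. We have $f<0$ on this curve, so the origin is not a local minimizer.

Consider a feasible point near the origin at which $f<0$. We claim that
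$$s_i\le Cs_{i-1}^{\gamma_i}\qquad(i=1,\dots,\nu),\tag{5.5}$$
where $C$ is the largest of the constants in (c). If not, let $i$ be the last index at which (5.5) fails. Then $B_i\ge s_i^h/h$ by (c). All later indices satisfy (5.5), with exponents larger than one, so $s_\nu\le s_i$ near the origin. Together with (a), this gives $f\ge0$, a contradiction.

It follows from (a) and (5.5) that $f\ge-Cs_0^L$ near the origin, where
$$L=h\prod_{i=1}^\nu\gamma_i\ge(h-1)^{1+\sum_i(m_i-2)}=(h-1)^{n'-3\nu},$$
and $n'=1+\sum_i(m_i+1)$ is the number of variables used.

The admissible block sizes $m_i+1$ are the odd numbers from $3$ to $k$. The largest is at least $k-1\ge(d-9)/4$. We use as many blocks of the largest size as $n$ allows. If at least three variables remain, we add one more block, leaving at most one variable unused. Otherwise at most two are unused. In both cases,
$$n'-3\nu\ge n-4-\frac{12n}{d-9}.$$
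Since $h-1\ge d-6$ and $n'-3\nu\ge1$, Lemma 2.1 gives (5.3). Finally, $(d-6)^{1-12/(d-9)}=d-O(\log d)$, and (5.4) follows from (5.3) and Theorem 4.1. □

## 6 Discussion

For polynomials over polyhedra, the hierarchy of necessary conditions in [4] reaches local minimality at a finite order. This order is two for quadratics and six for cubics in dimension at least three. From degree four on it is exponential in the dimension, with a base between $d-O(\log d)$ and $d-1$. It is within a constant factor of $d^n$ when $n\ge3$ and $d\ge n^2$.

These results bear on high-order methods in two ways. A third-order model, minimized subject to linear constraints in an $\ell_\infty$ trust region, is a cubic over a polytope, and Theorem 3.4 characterizes its local minimizers exactly. On the other hand, Theorem 5.1 limits what a termination test of moderate order can establish, even under simple bounds. For the polynomial (5.1), which has only $n$ terms, the best decrease within distance $1/2$ of the saddle point is at most $2^{-(d-n)^n/4}$. Theorem 3.4 does not provide an efficient test, since C.2 alone includes the co-NP-complete problem of copositivity [17].

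Two questions remain open. The first is the exact base for a fixed degree $d\ge4$. For quartics, (3.8) and Theorem 4.1 only place it between two and three.

The second is the unconstrained case. The examples of Section 5 rely on the signs of monomials with odd exponents. Replacing each variable by its square removes the constraints but doubles the degree, which cancels the exponential gain. These examples also do not improve the known lower bounds on the Łojasiewicz exponent at an isolated zero. We do not know whether the factor of about $2^n$ between (3.8) and Theorem 4.1 reflects a real difference between unconstrained and bound-constrained problems.
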